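\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{\sc Theorem}
\newtheorem{cor}[thm]{\sc Corollary}
\newtheorem{prop}[thm]{\sc Proposition}
\newtheorem{lemma}[thm]{\sc Lemma}
\numberwithin{equation}{section}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\GG{\mathbb G}\def\ZZ{\mathbb Z}\def\RR{\mathbb R}
\def\F{\mathcal F}\def\D{\mathcal D}\def\Law{\mathcal L}\def\1{\mathbf 1}
\def\eps{\varepsilon}\def\dBL{d_{\rm BL}}\def\dist{{\rm dist}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\huge The Bootstrap Without Gaussian Approximation}

\bigskip\noindent
We study Efron's bootstrap for empirical processes that need not converge, with consistency measured in the bounded Lipschitz distance. We construct classes of step functions, bounded by one and supported on $n^{1/2+o(1)}$ disjoint boxes, for which the bootstrap of a uniform sample is consistent although the process stays at distance at least $1/2-o(1)$ from every Gaussian law. The same happens for one fixed class along a subsequence, and for the empirical copula process under a suitable sequence of copulas. We then characterize consistency for separably valued processes that are bounded in mean over all sample sizes and to which any $o(n)$ observations contribute negligibly. For these, the bootstrap is consistent if and only if the process lies within $o_p(1)$ of a subspace of dimension $o(n)$, and if and only if the centered sample has combinatorial discrepancy $o_p(\sqrt n)$. This holds in every norm, with no logarithmic loss.

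\medskip
{\it AMS subject classifications:} Primary 62G09, 60F17; secondary 60B12, 11K38.

{\it Keywords:} Bootstrap, discrepancy, empirical copula process, empirical process, Gaussian approximation.

\section{Introduction}

This paper asks whether the bootstrap needs a central limit theorem. Let $\PP_n$ be the empirical measure of an i.i.d.\ sample from $P$, and $\PP_n^*$ that of $n$ draws with replacement from the sample. We index
\[
\GG_n=\sqrt n(\PP_n-P),\qquad \GG_n^*=\sqrt n(\PP_n^*-\PP_n)
\]
by a class $\F_n$ that may change with $n$. We call the bootstrap \emph{consistent} if
\begin{equation}\label{cons}
\EE\Big[\sup_{h\in BL_1}\big|\EE h(\GG_n)-\EE^*h(\GG_n^*)\big|\Big]\to0,
\end{equation}
where $BL_1$ is the set of $1$-Lipschitz maps from $\ell^\infty(\F_n)$ to $[-1,1]$.

For a fixed class, Gin\'e and Zinn (1990) proved that $\GG_n^*$ converges weakly in probability to a tight Gaussian limit exactly when the class is Donsker. Statement (\ref{cons}) involves no limit, and it can hold when there is none. Fermanian, Radulovi\'c and Wegkamp (2015) proved it for the empirical copula process indexed by the functions
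\begin{equation}\label{step}
f=\sum_{k=1}^{L_n}c_k\1_{B_k},
\end{equation}
with disjoint boxes $B_k$, signs $c_k$ and $L_n=(\log n)^\gamma$, $\gamma<1$. This justifies their asymptotic total variation (ATV) test. They build on Radulovi\'c (2012) and point out how few results of this kind are known; see also Bickel and Freedman (1983) and Radulovi\'c (1998).

The absence of a limit does not mean that the process is far from Gaussian, since the approximating Gaussian law may move with $n$. For real linear statistics of triangular arrays, Mammen (1992) showed that the bootstrap works exactly when such an approximation holds. Moving Gaussian approximations also underlie the bootstrap theory of Chernozhukov, Chetverikov and Kato (2013) and of Palm and Nagler (2025). Deng and Zhang (2020), for maxima, and Cattaneo, Masini and Underwood (2026), for couplings of whole processes, use moment matching to obtain bootstrap bounds that improve on the corresponding Gaussian bounds. To our knowledge, no example is known in which (\ref{cons}) holds and \emph{every} Gaussian approximation fails.

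Theorem \ref{T1} provides one. Its functions have the form (\ref{step}) with $|c_k|\le1$, and its statistic, like the ATV statistic, adds up many local discrepancies. Efron's bootstrap is consistent there, and every method that simulates a Gaussian vector is inconsistent, whatever mean and covariance it uses.

Theorem \ref{T3} identifies what replaces the Donsker property when the process stays bounded and small subsamples are negligible. In a fixed Banach space, a stochastically bounded sequence is tight when it can be approximated by subspaces of bounded dimension. For the bootstrap, the exact requirement turns out to be dimension $o(n)$. An equivalent requirement is that the sample can be split into two groups whose centered sums differ by $o_p(\sqrt n)$.

Section 2 presents the example and Section 3 the characterization. Section 4 gives applications, and Section 5 contains the proofs. The appendix states the classical results that we use.

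\section{A consistent bootstrap far from all Gaussian laws}

{\sc Notations.} For each $n$, let $X_1,X_2,\ldots$ be independent with law $P$, which may depend on $n$. Put $\xi_i=\delta_{X_i}-P$ and $S_m=\xi_1+\cdots+\xi_m$, and write $\|\cdot\|$ for the norm of $\ell^\infty(\F_n)$. We assume throughout that $\xi_1$ is an integrable Borel random element of a separable closed subspace. This holds for every finite class of integrable functions, however large.

We write $\Law$ for a law and $\Law^*$ for a law given the sample. The distances $\dBL(\mu,\nu)$ and $W(\mu,\nu)$ are the suprema of $|\int h\,d\mu-\int h\,d\nu|$ over $BL_1$ and over all $1$-Lipschitz $h$, respectively. The $\eps_i$ are independent uniform signs and the $g_i$ are independent standard normal variables, all independent of the sample. The letter $K$ denotes constants that do not depend on $n$.

\begin{thm}\label{T1}
Let $P$ be uniform on $[0,1]^d$, $d\ge1$. For all large $n$ there are $L_n=n^{1/2+o(1)}$ disjoint boxes and a finite class $\F_n$ of functions (\ref{step}) with $|c_k|\le1$ such that
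\begin{equation}\label{up}
\EE\,\dBL\big(\Law(\GG_n),\Law^*(\GG_n^*)\big)\le K\frac{(\log\log n)^2}{(\log n)^{1/4}}
\end{equation}
and
\begin{equation}\label{low}
\liminf_{n\to\infty}\ \inf_\Gamma\ \dBL\big(\Law(\GG_n),\Gamma\big)\ge\frac12 .
\end{equation}
The infimum is over all Gaussian laws on $\ell^\infty(\F_n)$, with arbitrary mean and covariance.
\end{thm}

{\sc Construction.} Put
\[
D=\big\lfloor \tfrac1{10}\sqrt{\log_2n}\big\rfloor,\qquad p=\big\lceil144\sqrt{n/D}\big\rceil .
\]
Let $\D$ be the family of dyadic intervals $I\subset[0,1)$ of length $|I|=2^{-k}$, $0\le k<D$. We call $k$ the level of $I$ and set
\[
\lambda_I=2^{20D(k+1)} .
\]
The Haar function $\psi_I$ equals $1$ on the left half of $I$, $-1$ on its right half and $0$ elsewhere. Choose disjoint boxes $B_{r,I}$, for $r\le p$ and $I\in\D$, with $P(B_{r,I})=\lambda_I/n$. This is possible because $\sum_I\lambda_I\le 2^{21D^2}\le n^{0.21}$, so that their total mass is
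\begin{equation}\label{q}
q_n\le Kn^{-0.29}.
\end{equation}
The class $\F_n$ consists of the functions
\[
f=\sum_{r\le p}\sum_{I\in\D}\Big(\int_0^1\phi_r\psi_I\Big)\1_{B_{r,I}},
\]
where $\phi_1,\ldots,\phi_p$ take the values $\pm1$ and are constant on dyadic intervals of length $2^{-D}$. With $N_{r,I}$ the number of observations in $B_{r,I}$, the resulting statistic is
\[
\|\GG_n\|=\frac1{\sqrt n}\sum_{r\le p}\Big\|\sum_{I\in\D}(N_{r,I}-\lambda_I)\psi_I\Big\|_{L^1[0,1]} .
\]

{\sc Remark.} Here is the idea. The centered counts are integers, both in the sample and in the bootstrap sample. Rounding a typical real array to integers costs at least a multiple of $\sqrt D$ in the $L^1$ norm above, and this excludes Gaussian laws. Lattice obstructions of this kind appear in Zhai (2018). The difficulty is that the bootstrap misestimates each standard deviation by an amount of order one. Correcting the coordinates separately would therefore cost as much as rounding them.

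However, the variances grow quickly with the level. It then suffices to correct a coordinate \emph{on average} over the coordinates of earlier levels. We make all corrections along one random branch of $\D$, with sizes that double at each level. Together they form the double-or-nothing martingale, familiar from the proof that the Haar basis is not unconditional in $L^1$. Its norm is at most twice its initial value, at any depth.

\begin{cor}\label{C2}
{\rm(i)} Let $P$ be uniform on $[0,1]^d$. There are one countable class $\F$, bounded by one, and a subsequence of sample sizes along which (\ref{cons}) and (\ref{low}) hold.

{\rm(ii)} There are bivariate copulas $C^{(n)}$ with densities at most $2$, and classes $\F_n$ as in Theorem \ref{T1}, such that (\ref{up}) and (\ref{low}) hold for the empirical copula process $\ZZ_n=\sqrt n(\mathbb C_n-C^{(n)})$ and its bootstrap $\ZZ_n^*=\sqrt n(\mathbb C_n^*-\mathbb C_n)$.
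\end{cor}

Here $\mathbb C_n$ is the empirical distribution function composed with the marginal empirical quantile functions, $\mathbb C_n^*$ is its bootstrap version, and the value on a box is the usual increment.

\medskip
{\sc Remark.} The classes are built for this purpose. We do not claim (\ref{low}) for the ATV class itself, nor for a fixed class along all sample sizes. The copulas in (ii) are not claimed to satisfy the smoothness condition of Fermanian et al.\ (2015).

\section{Bounded processes}

{\sc Assumptions.} We use two conditions.
\begin{itemize}
\item[(C1)] There is $\sigma<\infty$ such that $\EE\|S_m\|\le\sigma\sqrt m$ for all $m$ and $n$.
\item[(C2)] As $\delta\downarrow0$,
\[
\omega(\delta):=\limsup_{n\to\infty}\frac1{\sqrt n}\,\EE\max_{A\subset[n],\,|A|\le\delta n}\EE_\eps\Big\|\sum_{i\in A}\eps_i\xi_i\Big\|\to0 .
\]
\end{itemize}
Here $[n]=\{1,\ldots,n\}$. By symmetrization, both conditions hold for every $P$ if
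\begin{equation}\label{rad}
\EE_\eps\Big\|\sum_{i\le m}\eps_i\delta_{x_i}\Big\|\le K\sqrt m\qquad\text{for all } m,\ n \text{ and } x_1,\ldots,x_m .
\end{equation}

\begin{thm}\label{T3}
Under (C1) and (C2), the following are equivalent.
\begin{itemize}
\item[\rm(a)] Efron's bootstrap is consistent.
\item[\rm(b)] There are nonrandom subspaces $E_n\subset\ell^\infty(\F_n)$ with $\dim E_n=o(n)$ and $\dist(\GG_n,E_n)=o_p(1)$.
\item[\rm(c)] There are nonrandom finite sets $\mathcal N_n\subset\ell^\infty(\F_n)$ with $\log|\mathcal N_n|=o(n)$ and $\dist(\GG_n,\mathcal N_n)=o_p(1)$.
\item[\rm(d)] $\min_{\chi\in\{-1,1\}^n}\big\|\sum_{i\le n}\chi_i\xi_i\big\|=o_p(\sqrt n)$.
\item[\rm(e)] Statement (\ref{cons}) holds with $n^{-1/2}\sum_{i\le n}g_i(\delta_{X_i}-\PP_n)$ in place of $\GG_n^*$.
\end{itemize}
\end{thm}

{\sc Remark.} Neither assumption can simply be removed. The equivalence of (a) and (e) uses only (C1), and Theorem \ref{T1} shows that it fails for general unbounded processes. As for (C2), take $\lfloor\sqrt n\rfloor$ disjoint boxes of mass $1/n$ and all functions (\ref{step}) on them with $c_k=\pm1$. Then (C1) and (b) hold. Let $N$ be Poisson$(1)$ and, given $N$, let $N^*$ be Poisson$(N)$. By (A1) of the appendix and the law of large numbers, $\|\GG_n\|$ and $\|\GG_n^*\|$ converge in probability to $\EE|N-1|\approx0.74$ and $\EE|N^*-N|\approx0.58$. Hence (a) fails. (The example of Theorem \ref{T1} violates both assumptions, so it does not settle whether (C2) alone would suffice.)

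\medskip
{\sc Remark.} The main step is (d)$\Rightarrow$(a). We turn balanced splittings of the sample into a random vector with small norm and small Fisher information, and use it to smooth the test functional. Its binary construction is related to the rounding argument of Lov\'asz, Spencer and Vesztergombi (1986). The step (c)$\Rightarrow$(d) is the pigeonhole method of Beck (1981) and Spencer (1985). Mendelson (2011) obtained discrepancy $o(\sqrt n)$ for fixed subgaussian classes whose Gaussian process is continuous.

\section{Applications}

Under (C1) and (C2), Theorem \ref{T3} shows that the bootstrap of a sample mean in $o(n)$ dimensions is consistent in any norm. In the following examples (\ref{rad}) holds, so that the assumptions are automatic.

\medskip
{\sc Example} (Hilbert norms). Let the $X_i$ lie in the unit ball of a separable Hilbert space, and let $\F_n$ be the unit ball of its dual. Let $\ell_{n,1}\ge\ell_{n,2}\ge\cdots$ be the eigenvalues of the covariance of $X_1$. The bootstrap is consistent if and only if
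\[
\sum_{j>\delta n}\ell_{n,j}\to0\qquad\text{for every }\delta>0 .
\]
Indeed, the minimum of $\EE\,\dist^2(\GG_n,E)$ over $k$-dimensional subspaces is $\sum_{j>k}\ell_{n,j}$, and $\EE\|\GG_n\|^4$ is bounded. The subspaces found in the proof of (a)$\Rightarrow$(b) are spanned by values of the $\xi_i$, so they lie in the Hilbert space.

\medskip
{\sc Example} (Maximum norm). Let $X_i\in[-1,1]^{p}$ with $p=\lfloor n^\kappa\rfloor$, $\kappa>0$, and let $\F_n$ consist of the coordinate functions divided by $\sqrt{\log n}$. The bootstrap is consistent for every sequence of laws if and only if $\kappa\le1$.

For $\kappa\le1$, (A6) gives (d). For $\kappa>1$, let the coordinates be independent uniform signs, and fix $0<\eta^2<\min(\kappa-1,1/2)$. By the Berry--Esseen theorem, a sum of $n$ signs exceeds $\eta\sqrt{n\log n}$ with probability at least $n^{-\eta^2}$ for large $n$. The minimum in (d) is therefore at most $\eta\sqrt n$ with probability at most $2^n\exp(-pn^{-\eta^2})\to0$.

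\medskip
{\sc Example} (ATV class on the line). Take the functions (\ref{step}) with signs $c_k$ and disjoint intervals whose endpoints lie on a finite grid, and divide them by $\sqrt{L_n}$. Unions of $L_n$ intervals have VC dimension at most $2L_n$, which gives (\ref{rad}). Alternating signs along the ordered sample bound the minimum in (d) by $(L_n+1)/\sqrt{L_n}$. The bootstrap of this normalized process is thus consistent for every $P$ whenever $L_n=o(n)$.

\section{Proofs}

We use freely that $W$ is jointly convex, subadditive under convolution, and homogeneous under scaling.

\subsection{\sc Proof of preliminary results}

For an integer $j\ge0$, let $\mu_j$ be the law of a Poisson$(j)$ variable minus $j$. For a function $f$ on the integers, put $\Delta f(y)=f(y+1)-f(y)$ and $\mu_jf=\int f\,d\mu_j$. The Stein--Chen identity $j\,\mu_j\Delta f=\int yf(y)\,\mu_j(dy)$ gives
\begin{equation}\label{sc}
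|\mu_j\Delta f|\le j^{-1/2}\|f\|_\infty,\qquad |\mu_j\Delta^2f|\le 2j^{-1}\|f\|_\infty .
\end{equation}
For the second bound, split the Poisson variable into two independent halves and apply the first bound to each.

\begin{lemma}\label{L4}
Let $\lambda,b\ge1$ and $N,m\ge0$ be integers. Put
\[
\zeta=\frac{N-\lambda}{\sqrt\lambda},\qquad t(y)=\frac{\zeta y}{2\sqrt\lambda},\qquad \theta(y)=\max\{-1,\min\{1,t(y)/b\}\}.
\]
Let $Y\sim\mu_\lambda$, let $e$ be a sign with $\EE[e\,|\,Y]=\theta(Y)$, and set $\Lambda_mf=\mu_Nf-\EE f(Y+me)$. Then, with an absolute constant $K$,
\begin{align}
|\Lambda_mf|&\le K(1+m)(1+|\zeta|)\lambda^{-1/2}\|f\|_\infty,\label{l1}\\
\big|\Lambda_mf-\EE[(t-m\theta)(Y)\,\Delta f(Y)]\big|&\le K(1+m)^2(1+\zeta^2)\lambda^{-1/4}\|\Delta f\|_\infty.\label{l2}
\end{align}
\end{lemma}

\begin{proof}
We first take $m=0$. Suppose that $N<\lambda/2$, so that $\sqrt\lambda/2<|\zeta|\le\sqrt\lambda$. The left sides are at most $2\|f\|_\infty$ and $2\sqrt\lambda\|\Delta f\|_\infty$, and both bounds follow.

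Let $N\ge\lambda/2$. For $j$ between $N$ and $\lambda$, put $f_j(x)=\int f(x+y)\mu_j(dy)$. By (\ref{sc}),
\[
\|\Delta^2f_j\|_\infty\le4\|f\|_\infty/\lambda,\qquad \|\Delta^3f_j\|_\infty\le4\|\Delta f\|_\infty/\lambda .
\]
We have $\mu_{j+1}f-\mu_jf=\mu_1f_j-f_j(0)$, and $\mu_1$ has mean $0$ and variance $1$. Newton's expansion of $f_j$ at $0$, to first and to second order, yields
\[
|\mu_{j+1}f-\mu_jf|\le \frac{K\|f\|_\infty}\lambda,\qquad
\big|\mu_{j+1}f-\mu_jf-\tfrac12\mu_j\Delta^2f\big|\le \frac{K\|\Delta f\|_\infty}\lambda .
\]
Summing the first bound over $j$ gives (\ref{l1}). Since $\mu_{j\vee\lambda}=\mu_{j\wedge\lambda}*\mu_{|j-\lambda|}$, we also have
\[
|\mu_j\Delta^2f-\mu_\lambda\Delta^2f|\le4|j-\lambda|^{1/2}\|\Delta f\|_\infty/\lambda .
\]
Hence $\mu_Nf-\mu_\lambda f$ differs from $\frac12(N-\lambda)\mu_\lambda\Delta^2f=\EE[t(Y)\Delta f(Y)]$ by at most $K|\zeta|^{3/2}\lambda^{-1/4}\|\Delta f\|_\infty$. This gives (\ref{l2}).

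For general $m$, put $a_\pm(y)=\mu_\lambda(\{y\})(1\pm\theta(y))/2$. By (\ref{sc}),
\[
\sum_y|\Delta a_\pm(y)|\le(1+|\zeta|)\lambda^{-1/2}=:\alpha .
\]
The law of $Y+me$ is obtained by shifting $a_\pm$ by $\pm m$. Thus $|\EE f(Y+me)-\EE f(Y)|\le2m\alpha\|f\|_\infty$. Moreover,
\[
\EE f(Y+me)-\EE f(Y)=\sum_{j=0}^{m-1}\sum_ya_+(y)\Delta f(y+j)-\sum_{j=1}^{m}\sum_ya_-(y)\Delta f(y-j).
\]
Removing the shifts by $j$ changes the right side by at most $m^2\alpha\|\Delta f\|_\infty$ and leaves $m\,\EE[\theta(Y)\Delta f(Y)]$.
\end{proof}

The next result is the core of Theorem \ref{T1}. We equip $\RR^\D$ with the norm $|y|_H=\|\sum_Iy_I\psi_I\|_{L^1}$. The coordinate vector $\mathbf e_I$ has norm $|I|$.

\begin{prop}\label{P5}
Let $N_I$, $I\in\D$, be independent Poisson$(\lambda_I)$ variables. For large $D$, with $W$ computed in the norm $|\cdot|_H$,
\[
\EE\,W\Big(\bigotimes_I\mu_{\lambda_I},\ \bigotimes_I\mu_{N_I}\Big)\le K\log^2D .
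\]
\end{prop}

\begin{proof}
Let $b=\lceil4\log^2D\rceil\le2^D$. We condition on $(N_I)$ and write $\EE_0$ for the conditional expectation. For each $I$, define $\zeta_I$ and $(Y_I,e_I)$ as in Lemma \ref{L4} from $\lambda_I$, $N_I$ and $b$. Write $t_I$ and $\theta_I$ for the corresponding values $t(Y_I)$ and $\theta(Y_I)$. Let $Y_I'\sim\mu_{N_I}$. We take all pairs $(Y_I,e_I)$ and all variables $Y_I'$ independent.

Order $\D$ by increasing level, and arbitrarily within a level. Define the integers
\[
M_I=b\prod_{J\supsetneq I}\big(1+e_J\psi_J(I)\big)\in[0,4^D],\qquad v_I=M_Ie_I,
\]
where $\psi_J(I)$ is the constant value of $\psi_J$ on $I$. Induction along the order gives
\[
b+\sum_{J\le I}v_J\psi_J=b\prod_{J\le I}(1+e_J\psi_J).
\]
This function is nonnegative and has integral $b$. Therefore
\begin{equation}\label{riesz}
\Big|\sum_{J\le I}v_J\mathbf e_J\Big|_H\le2b\qquad\text{for every }I .
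\end{equation}
Let $h$ be $1$-Lipschitz. By (\ref{riesz}), $|\EE_0h(Y+v)-\EE_0h(Y)|\le2b$. It remains to compare $Y+v$ with $Y'$.

We replace $Y_I'$ by $Y_I+v_I$ one coordinate at a time, in the chosen order. Consider the step at an interval $I$ of level $k$. The other coordinates form the vector $U+U'$, where
\[
U=\sum_{|J|>|I|}Y_J\mathbf e_J+\sum_{J<I}v_J\mathbf e_J,\qquad
U'=\sum_{J<I,\ |J|=|I|}Y_J\mathbf e_J+\sum_{J>I}Y_J'\mathbf e_J .
\]
Put $f(y)=h(U+U'+y\mathbf e_I)$ and $\bar f(y)=h(U'+y\mathbf e_I)$. The triple $(U,U',M_I)$ is independent of $(Y_I,e_I,Y_I')$. So the step changes the expectation of $h$ by $-\EE_0\Lambda_{M_I}f$.

We split $f$ into $f-\bar f$ and $\bar f$. First, $\|f-\bar f\|_\infty\le|U|_H$, and by (\ref{riesz}),
\[
\EE_0|U|_H\le2b+\sum_{j<k}2^{10D(j+1)}\le4\cdot2^{-9D}\sqrt{\lambda_I}.
\]
Thus (\ref{l1}) gives $|\EE_0\Lambda_{M_I}(f-\bar f)|\le K(1+|\zeta_I|)2^{-7D}$.

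Second, $\|\Delta\bar f\|_\infty\le|I|$, and $\bar f$ is \emph{independent} of $M_I$, which depends only on earlier levels. The main term in (\ref{l2}) is affine in $m$, so we may replace $M_I$ there by its mean. As $\lambda_I^{-1/4}\le2^{-5D}$, the two parts together give
\begin{equation}\label{stepbd}
|\EE_0\Lambda_{M_I}f|\le|I|\;\EE_0\big|t_I-(\EE_0M_I)\theta_I\big|+K(1+\zeta_I^2)2^{-D}.
\end{equation}
The right side does not depend on $h$.

Put $\delta_I=\EE_0|t_I-b\theta_I|=\EE_0(|t_I|-b)_+$. Since $\EE_0t_J=0$, we have $|\EE_0e_J|\le\delta_J$. Also $\EE_0|b\theta_I|\le|\zeta_I|$. It follows that
\[
\EE_0\big|t_I-(\EE_0M_I)\theta_I\big|\le\delta_I+|\zeta_I|\Big\{\prod_{J\supsetneq I}(1+\delta_J)-1\Big\}.
\]
Unconditionally, $2t_I$ is a product of two independent standardized Poisson variables. Each such variable $Z$ has $\EE \exp|Z|\le2\exp(1)$. Hence $\EE\exp(2|t_I|^{1/2})\le K$, and $\EE\delta_I\le K\exp(-\sqrt b)\le KD^{-2}$. By independence of the $N_J$, the last display has mean at most $K/D$.

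Finally, $\sum_I|I|=D$ and $|\D|<2^D$. The sum over $I$ of the right side of (\ref{stepbd}) therefore has mean at most $K$. The expected distance is at most $2b+K$.
\end{proof}

The remaining preliminaries concern Theorem \ref{T3}. Constants may now depend on $\sigma$. For random laws depending on $n$, we write $\mu\approx\nu$ if $\EE W(\mu,\nu)\to0$. The first part of the next lemma is a form of the multiplier inequality (van der Vaart and Wellner, 1996, Section 2.9).

\begin{lemma}\label{L6}
Assume (C1). For identically distributed weights $w_i$, jointly independent of the sample,
\begin{equation}\label{mult}
\EE\Big\|\sum_{i\le m}w_i\xi_i\Big\|\le4\sigma\sqrt m\,\|w_1\|_4 .
\end{equation}
If the $w_i$ are i.i.d.\ with a fixed law and $\|w_1\|_4<\infty$, and $c$ is a fixed positive integer, then the norms of $Z=n^{-1/2}\sum_{i\le cn}w_i\xi_i$ are uniformly integrable in $n$.
\end{lemma}

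\begin{proof}
A random set $A$ independent of the sample satisfies $\EE\|\sum_A\xi_i\|\le\sigma(\EE|A|)^{1/2}$. Write $w_i=\int_0^\infty(\1\{w_i>u\}-\1\{w_i<-u\})\,du$ and use $\int_0^\infty\PP(|w_1|>u)^{1/2}du\le2\|w_1\|_4$. This proves (\ref{mult}).

For independent copies $Z_1,\ldots,Z_k$ of $Z$, we obtain $\EE\max_r\|Z_r\|\le\EE\|\sum_r\eps_rZ_r\|\le K_0\sqrt k$. The left side is at least
\[
k\,\EE\big[\|Z\|\1\{\|Z\|>u\}\big]\,\PP(\|Z\|\le u)^{k-1}.
\]
With $u=2kK_0$, Markov's inequality gives $\EE[\|Z\|\1\{\|Z\|>u\}]\le2K_0/\sqrt k$.
\end{proof}

By truncating test functions, it follows that $\EE\dBL(\mu,\nu)\to0$ is equivalent to $\mu\approx\nu$ for conditional or unconditional laws of such sums.

For a finite index set $A$, let $\gamma_A=\Law^*(n^{-1/2}\sum_{i\in A}g_i\xi_i)$. When $A$ is random, we condition on $A$ as well. For a centered Gaussian law $\Gamma$, let $\Gamma_s$ be its image under multiplication by $\sqrt s$. By (\ref{mult}), for $A$ independent of the sample,
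\begin{equation}\label{small}
\EE\int\|x\|\,\gamma_A(dx)\le K(\EE|A|/n)^{1/2}.
\end{equation}
We reduce Theorem \ref{T3} to the following property of two independent samples:
\begin{equation}\label{S}
\gamma_{[n]}\approx\gamma_{[2n]\setminus[n]} .
\end{equation}
The use of a martingale embedding below follows Eldan, Mikulincer and Zhai (2020).

\begin{prop}\label{P7}
Under (C1), statements (a), (e) and (\ref{S}) are equivalent, and they imply (b).
\end{prop}

\begin{proof}
{\it Step 1: (a) and (e) each imply (\ref{S}).} The process in (e) differs from $n^{-1/2}\sum g_i\xi_i$ by $(n^{-1}\sum g_i)\GG_n$, whose mean norm is at most $\sigma/\sqrt n$. So (e) says that $\gamma_{[n]}\approx\Law(\GG_n)$, which implies (\ref{S}).

Next, $\GG_n^*=n^{-1/2}\sum(m_i-1)\xi_i$ with multinomial counts $m_i$. Using a Poisson$(n)$ number of draws makes these counts independent Poisson$(1)$ variables and changes each by $o(1)$ in $L^4$. Let $\pi$ be the resulting conditional law. By (\ref{mult}), $\Law^*(\GG_n^*)\approx\pi$, so (a) says that $\pi\approx\Law(\GG_n)$.

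In that case the versions of $\pi$ for two independent samples are $\approx$ to each other. The same is true of their $k$-fold convolutions scaled by $k^{-1/2}$. These have standardized Poisson$(k)$ weights, which can be coupled to converge to $g_i$ in $L^4$ as $k\to\infty$. Now (\ref{mult}) gives (\ref{S}).

\smallskip
{\it Step 2: subsamples.} Assume (\ref{S}) from now on. Fixing a suitable value of the second sample gives a nonrandom centered Gaussian law $\Gamma\approx\gamma_{[n]}$, with bounded mean norm. We claim that, for every fixed $c$,
\begin{equation}\label{sub}
\sup_{|A|\le cn}\EE W(\gamma_A,\Gamma_{|A|/n})\to0 .
\end{equation}
For centered Gaussian laws $\alpha,\alpha',\rho$ and any integer $l\ge1$, exchanging one factor at a time gives $W(\alpha^{*l}*\rho,\alpha'^{*l}*\rho)\le l\,W(\alpha*\rho,\alpha'*\rho)$. After removing $\rho$ and rescaling,
\[
W(\alpha,\alpha')\le\sqrt l\,W(\alpha*\rho,\alpha'*\rho)+\frac2{\sqrt l}\int\|x\|\,\rho(dx).
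\]
Fix $k$ and let $m=\lfloor n/k\rfloor$. For disjoint $A,A',R$ of sizes $m,m,n-m$, both $\gamma_A*\gamma_R$ and $\gamma_{A'}*\gamma_R$ are $\approx\Gamma$. Letting $n\to\infty$ and then $l\to\infty$, we get $\gamma_A\approx\gamma_{A'}$.

Consequently $\gamma_{[jm]}\approx\gamma_{[m]}^{*j}$ for every fixed $j$. Taking $j=k$ gives $\gamma_{[m]}\approx\Gamma_{1/k}$, and hence $\gamma_{[jm]}\approx\Gamma_{j/k}$. Every cardinality up to $cn$ is within $m$ of one of boundedly many multiples of $m$. By (\ref{small}), the limit superior in (\ref{sub}) is at most $K/\sqrt k$. This proves the claim.

\smallskip
{\it Step 3: general weights.} Let $w_i$ be i.i.d.\ and centered, with a fixed law of variance $s$ and finite fourth moment. We claim that, for every positive integer $c$,
\begin{equation}\label{univ}
\Law^*\Big(n^{-1/2}\sum_{i\le cn}w_i\xi_i\Big)\approx\Gamma_{cs}.
\end{equation}
By (A4), write $w_i=\mathsf B_i(\tau_i)$ with independent Brownian motions and stopping times. Put $\tau_i^k=\min\{k,\lceil k\tau_i\rceil/k\}$. The Burkholder--Davis--Gundy inequality gives $\|\mathsf B_i(\tau_i^k)-w_i\|_4\to0$ as $k\to\infty$. Moreover,
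\[
\mathsf B_i(\tau_i^k)=\sum_{j=0}^{k^2-1}\1\{\tau_i>j/k\}\big\{\mathsf B_i((j+1)/k)-\mathsf B_i(j/k)\big\}.
\]
The sum with these weights thus has $k^2$ increments. Given the sample and the past, increment $j$ has law $(\gamma_{A_j})_{1/k}$, where $A_j=\{i\le cn:\tau_i>j/k\}$. The set $A_j$ is independent of the sample, and $|A_j|/n\to c\,p_j$ in probability, with $p_j=\PP(\tau_1>j/k)$.

Replace the increments, from the last to the first, by independent vectors with laws $\Gamma_{cp_j/k}$. By (\ref{sub}), the expected total cost in $W$ tends to $0$. The resulting law is $\Gamma_{c\EE\tau_1^k}$. Letting $k\to\infty$ and using (\ref{mult}) proves (\ref{univ}).

\smallskip
{\it Step 4: conclusion.} Poisson weights in (\ref{univ}) give $\pi\approx\Gamma$. Now take $w_i=\delta_i-1/c$ with Bernoulli$(1/c)$ variables $\delta_i$. The sum $\sum_{i\le cn}\delta_i\xi_i$ has the law of $S_\nu$, where $\nu$ is an independent binomial variable with mean $n$. We have $\EE\|S_\nu-S_n\|\le\sigma n^{1/4}$ and $\EE\|S_{cn}/c\|\le\sigma\sqrt{n/c}$. Hence
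\[
\limsup_nW\big(\Law(\GG_n),\Gamma_{1-1/c}\big)\le\sigma/\sqrt c .
\]
Letting $c\to\infty$ gives $\Law(\GG_n)\approx\Gamma$, and (a) and (e) follow.

Finally, Step 2 shows that $\Law(\GG_n)\approx(\gamma_{[m]})_k$ for $m=\lfloor n/k\rfloor$. A suitable realization of $\xi_1,\ldots,\xi_m$ therefore spans a subspace $E$ with $\EE\,\dist(\GG_n,E)\to0$. Letting $k$ grow slowly with $n$ proves (b).
\end{proof}

\subsection{\sc Proof of Theorem \ref{T1}}

The construction has $L_n=p(2^D-1)=n^{1/2+o(1)}$ boxes, and its coefficients satisfy $|\int\phi_r\psi_I|\le1$. For an array $y=(y_{r,I})$, define $\Phi y\in\ell^\infty(\F_n)$ by $\Phi y(f)=n^{-1/2}\sum_{r,I}y_{r,I}\int\phi_r\psi_I$. Then
\[
\|\Phi y\|=n^{-1/2}\sum_{r\le p}|y_{r,\cdot}|_H,\qquad \GG_n=\Phi(N-\lambda),\qquad\GG_n^*=\Phi(N^*-N),
\]
where $N$ and $N^*$ are the arrays of counts in the sample and in the bootstrap sample.

By (A1), the law of $N$ is within $q_n$ in total variation of that of independent Poisson$(\lambda_I)$ variables. Given the sample, the law of $N^*$ is within $n^{-1}\sum N_{r,I}$ of that of independent Poisson$(N_{r,I})$ variables, and this bound has mean $q_n$. Since $\dBL\le\min(2,W)$, Proposition \ref{P5} yields
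\[
\EE\,\dBL\big(\Law(\GG_n),\Law^*(\GG_n^*)\big)\le6q_n+K\frac p{\sqrt n}\log^2D\le K\frac{\log^2D}{\sqrt D}.
\]
This is (\ref{up}).

We turn to (\ref{low}). Let $\mathcal Z$ be the image under $\Phi$ of the integer arrays, and put
\[
h(x)=\min\{2,\dist(x,\mathcal Z)\}-1 .
\]
Then $h\in BL_1$ and $h(\GG_n)=-1$. For a random vector $G$ with independent copies $G_1,G_2,G_3$, write
\[
\widetilde G=(2G_1+2G_2-G_3)/3 .
\]
The coefficients sum to one, and so do their squares. If $G$ has a Gaussian law $\Gamma$, then $\widetilde G$ also has law $\Gamma$. Replacing the three copies one at a time, we obtain
\begin{equation}\label{four}
\EE h(\widetilde\GG_n)+1=\EE h(\widetilde\GG_n)-\EE h(\GG_n)\le4\,\dBL(\Law(\GG_n),\Gamma).
\end{equation}
It suffices to show that $\dist(\widetilde\GG_n,\mathcal Z)\ge2$ with probability tending to one. By (A1) and (\ref{q}), we may assume that all counts are independent Poisson variables.

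Then $\widetilde\GG_n=\Phi y$, where the $y_{r,I}$ are independent multiples of $1/3$. By (\ref{sc}), each residue modulo $3$ has $\mu_{\lambda_I}$-probability at most $1/2$. So each $y_{r,I}$ is a noninteger with probability at least $1/2$.

Call $r$ good if, for a set of $x\in[0,1)$ of measure at least $1/2$, at least $D/4$ of the $D$ intervals $I\ni x$ have noninteger $y_{r,I}$. For fixed $x$, this count falls below $D/4$ with probability at most $\exp(-D/8)$, by Hoeffding's inequality. Two applications of Markov's inequality show that at least $p/2$ indices are good, with probability at least $1-4\exp(-D/8)$.

Let $r$ be good and let $(z_I)$ be any integers. The square function of $\sum_I(y_{r,I}-z_I)\psi_I$ is at least $\sqrt D/6$ on a set of measure at least $1/2$. By (A2), $|y_{r,\cdot}-z|_H\ge\sqrt D/36$. With probability tending to one, therefore,
\[
\dist(\widetilde\GG_n,\mathcal Z)\ge\frac{p\sqrt D}{72\sqrt n}\ge2 .
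\]
The left side of (\ref{four}) tends to $2$, which proves (\ref{low}). \qed

\subsection{\sc Proof of Corollary \ref{C2}}

(i) We choose $n_1<n_2<\cdots$ recursively, with $\sum_jq_{n_j}\le1$ and $n_j\sum_{l>j}q_{n_l}\le1/j$. We place the boxes of all stages disjointly and put $\F=\bigcup_j\F_{n_j}$. Restriction to $\F_{n_j}$ gives (\ref{low}) along $(n_j)$.

Consider $n=n_j$. With probability at least $1-1/j$, no observation falls in a box of a later stage. On that event the later coordinates of $\GG_n^*$ vanish, and those of $\GG_n$ are at most $1/j$ in absolute value.

The earlier coordinates depend on finitely many boxes, which are fixed before $n_j$ is chosen. Given the counts of stage $j$, the counts in these boxes are multinomial. The number of trials is $n(1-q_n)+O_p(\sqrt{nq_n})$, and the cell probabilities are divided by $1-q_n$. As $n\to\infty$, the conditional law of the earlier coordinates thus converges in probability to a fixed Gaussian law. The same argument, with $\PP_n$ in place of $P$, gives the same limit for the bootstrap.

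For $n_j$ large enough, the joint laws of the first $j$ stages are therefore within $1/j$, in expected $\dBL$, of the products of this Gaussian law with their stage $j$ marginals. Now (\ref{up}) gives (\ref{cons}).

\smallskip
(ii) Divide $Q=[0,1/2]^2$ into $\lceil n^{1/3}\rceil^2$ congruent square cells, and assign a different cell to each pair $(r,I)$. Let $B_{r,I}$ be the concentric square with three fifths of the side of its cell. Let $\nu$ spread the mass $\lambda_I/n$ uniformly over the concentric square with one fifth of the side, for every $(r,I)$. The density of $\nu$ is at most $Kn^{0.21-1+2/3}\le1$.

Let $\rho$ be Lebesgue measure on $Q$ minus $\nu$. Starting from Lebesgue measure on $[0,1]^2$, subtract $\rho$ and its translate by $(\frac12,\frac12)$, and add its translates by $(\frac12,0)$ and $(0,\frac12)$. The result has uniform margins and a density with values in $[0,2]$, and it equals $\nu$ on $Q$. This is $C^{(n)}$.

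There is no mass within $n^{-1/3}/K$ of the boundary of any $B_{r,I}$. Apply the Dvoretzky--Kiefer--Wolfowitz inequality to the sample and to the bootstrap sample. Outside an event of probability $O(1/n)$, all their marginal quantile functions are within $n^{-2/5}$ of the identity on $(0,1)$. On this event, estimating the margins moves no observation into or out of a box. Hence $\ZZ_n=\GG_n$ and $\ZZ_n^*=\GG_n^*$ on $\F_n$. The proof of Theorem \ref{T1} used only the masses of the boxes, so it applies. \qed

\subsection{\sc Proof of Theorem \ref{T3}}

By Proposition \ref{P7}, it remains to prove (b)$\Rightarrow$(c)$\Rightarrow$(d)$\Rightarrow$(\ref{S}).

\smallskip
{\it (b) implies (c).} The ball of radius $2R_n$ in $E_n$ has a $1/R_n$-net with at most $(1+4R_n^2)^{\dim E_n}$ points. Let $R_n\to\infty$ so slowly that this number is $\exp(o(n))$. By (C1), $\PP(\|\GG_n\|>R_n)\to0$, and (c) follows.

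\smallskip
{\it (c) implies (d).} Let $m=\lfloor n/2\rfloor$. By fixing a suitable value of $S_n-S_m$, we see that $S_m/\sqrt n$ is within $o_p(1)$ of a translate of $\mathcal N_n$. For each $\chi\in\{-1,1\}^m$, the vector
\[
U(\chi)=n^{-1/2}\sum_{i\le m}\chi_i(\xi_{2i-1}-\xi_{2i})
\]
is a difference of two independent copies of $S_m/\sqrt n$. So there is $\eta_n\to0$ such that, with probability tending to one, at least half of the $U(\chi)$ lie within $\eta_n$ of $\mathcal N_n-\mathcal N_n$.

On this event, some set of $2^m\exp(-o(n))$ sign vectors has an image of diameter at most $2\eta_n$. By (A5), it contains $\chi$ and $\chi'$ that are opposite in all but $o(n)$ coordinates. Since $\|U(\chi)-U(\chi')\|/2\le\eta_n$, we have signed all but $o(n)$ observations with a sum of norm at most $\eta_n\sqrt n$. By (C2), the remaining observations can be signed at a cost of $o_p(\sqrt n)$.

\smallskip
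{\it (d) implies (\ref{S}).} For $u\in\RR^{2n}$, put
\[
Tu=n^{-1/2}\sum_{i\le2n}u_i\xi_i,\qquad \mathsf N(u)=\EE_\eps\big\|T\big((\eps_iu_i)_i\big)\big\|.
\]
The seminorm $\mathsf N$ is nondecreasing in each $|u_i|$. By (d) and Markov's inequality, there are $\eta_n\to0$ and events $\Omega_n$ with $\PP(\Omega_n)\to1$ on which at least half of the $n$-element sets $A\subset[2n]$ are \emph{balanced}. This means that there is a vector $\chi_A\in\{0,\pm1\}^{2n}$ with support $A$ and $\|T\chi_A\|\le\eta_n$. We fix a sample in $\Omega_n$, one $\chi_A$ for each balanced set, and an integer $J\ge1$. Until Step 3, expectations $\EE^*$ are conditional on this sample.

\smallskip
{\it Step 1: a noise with small Fisher information.} Let $A_0,\ldots,A_{J-1}$ be independent uniform balanced sets, and put
\[
z=\sum_{j<J}2^j\chi_{A_j}.
\]
Then $|z_i|\le2^J$ and $\|Tz\|\le2^J\eta_n$. The parities of the $z_i$ determine $A_0$. Subtracting $\chi_{A_0}$ and halving, we recover $A_1$, and so on. Thus $z$ is uniform on a set of at least $\{4^n/(4n+2)\}^J$ integer points.

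Let $g$ be an independent standard normal vector in $\RR^{2n}$. The integer translates of the standard normal density sum to less than $2$. Hence the density of $z+g$ is at most $4^n\{(4n+2)/4^n\}^J$. For large $n$, its differential entropy satisfies
\[
{\rm Ent}(z+g)\ge2nJ\log2-Kn,
\]
with $K$ independent of $J$. The Gaussian bound for entropy gives
\[
{\rm Ent}(z+2^Jg)\le n\log(4\pi{\rm e}\,4^J)\le2nJ\log2+Kn .
\]
By (A3), the Fisher information $\mathcal I$ satisfies $\int_1^{4^J}\mathcal I(z+\sqrt tg)\,dt\le Kn$. So $t\,\mathcal I(z+\sqrt tg)\le Kn/J$ for some $t\in[1,4^J]$. Put $V=z/\sqrt t+g$ and $s=\EE^*[g\,|\,V]$. The score of $V$ is $-s$, and therefore
\begin{equation}\label{fisher}
\EE^*\sum_is_i^2\le Kn/J,\qquad \EE^*\|TV\|\le2^J\eta_n+\EE^*\|Tg\| .
\end{equation}

{\it Step 2: interpolation.} Let $A=\{i\le2n:\eps_i=1\}$, and condition on $\eps$. With a new standard normal vector $g'$, put $G_u=(\sqrt{1+u\eps_i}\,g_i')_i$ for $|u|\le1$. Then $TG_1$ and $TG_{-1}$ have laws $(\gamma_A)_2$ and $(\gamma_{[2n]\setminus A})_2$.

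Let $h$ be $1$-Lipschitz and $\beta>0$. Put $F=h\circ T$ and $\bar F(x)=\EE^*F(x+\beta V)$. Almost everywhere, $|\nabla F\cdot y|\le\|Ty\|$ for all $y$. Gaussian integration by parts gives
\[
\frac d{du}\EE^*\bar F(G_u)=\frac12\sum_i\eps_i\,\EE^*\partial_i^2\bar F(G_u),\qquad
\partial_i^2\bar F(x)=\frac1\beta\,\EE^*[s_i\,\partial_iF(x+\beta V)] .
\]
The derivative is thus at most $(2\beta)^{-1}\EE^*\|T((\eps_is_i)_i)\|$ in absolute value. We integrate in $u$, take the supremum over $h$, and then average over $\eps$:
\begin{equation}\label{interp}
\EE_\eps W(\gamma_A,\gamma_{[2n]\setminus A})\le2\beta\,\EE^*\|TV\|+\beta^{-1}\EE^*\mathsf N(s).
\end{equation}

To bound the last term, let $\delta=J^{-1/4}$ and $H=\{i:|s_i|>\delta\}$. By (\ref{fisher}), $\PP^*(|H|>\delta n)\le K\delta$. For $R\ge1$, put $g_i^R=g_i\1\{|g_i|>R\}$. Then
\[
|s_i|\le\delta+R\1_H(i)+\big|\EE^*[g_i^R\,|\,V]\big| .
\]
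Monotonicity and convexity of $\mathsf N$ give
\begin{equation}\label{Ns}
\EE^*\mathsf N(s)\le KR\delta\,\mathsf N(\1_{[2n]})+R\max_{|B|\le\delta n}\mathsf N(\1_B)+\EE^*\mathsf N(g^R).
\end{equation}

{\it Step 3: limits.} We insert (\ref{fisher}) and (\ref{Ns}) into (\ref{interp}) and integrate over $\Omega_n$. The complement of $\Omega_n$ contributes $o(1)$, by the uniform integrability in Lemma \ref{L6}. Using (\ref{mult}), and (C2) for each half of $[2n]$, we find
\[
\limsup_n\EE W(\gamma_A,\gamma_{[2n]\setminus A})\le K\beta+\frac K\beta\big\{R\delta+R\,\omega(\delta)+\|g_1^R\|_4\big\}.
\]
Let $J\to\infty$, then $R\to\infty$, and finally $\beta\to0$. This proves $\gamma_A\approx\gamma_{[2n]\setminus A}$.

Moving $\big||A|-n\big|$ indices makes both sets have size $n$. By (\ref{small}), this costs at most $Kn^{-1/4}$. The resulting sets are independent of the sample, so (\ref{S}) holds. \qed

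\appendix
\section{}

\begin{itemize}
\item[(A1)] (Barbour and Hall, 1984.) The total variation distance between the binomial$(n,q)$ and Poisson$(nq)$ laws is at most $q$. By conditioning on the total, the same bound compares the counts of $n$ i.i.d.\ points in disjoint sets of total mass $q$ with independent Poisson variables of the same means.
\item[(A2)] (Burkholder, 1973.) For a finite Haar sum and $u>0$, the set where the square function $(\sum_Iy_I^2\1_I)^{1/2}$ is at least $u$ has measure at most $3u^{-1}\|\sum_Iy_I\psi_I\|_{L^1}$.
\item[(A3)] (De Bruijn's identity; Stam, 1959.) If $z$ is bounded and $g$ is an independent standard normal vector, then $\frac d{dt}{\rm Ent}(z+\sqrt tg)=\frac12\mathcal I(z+\sqrt tg)$ for $t>0$. For a density $\varphi$, ${\rm Ent}=-\int\varphi\log\varphi$ and $\mathcal I=\int|\nabla\varphi|^2/\varphi$.
\item[(A4)] (Skorokhod embedding.) A centered variable $w$ with $\EE w^4<\infty$ has the law of $\mathsf B(\tau)$ for a Brownian motion $\mathsf B$ and a stopping time $\tau$ with $\EE\tau=\EE w^2$ and $\EE\tau^2<\infty$.
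\item[(A5)] (Bounded differences.) If $\mathcal A\subset\{-1,1\}^m$ has at least $2^m\exp(-a)$ elements, its Hamming neighborhood of radius $K\sqrt{m(1+a)}$ contains more than half of the cube. In particular, $\mathcal A$ and $-\mathcal A$ are at most twice this far apart.
\item[(A6)] (Spencer, 1985.) For $x_1,\ldots,x_n\in[-1,1]^n$ there are signs $\chi_i$ with $\max_j|\sum_i\chi_ix_{ij}|\le K\sqrt n$.
\end{itemize}

\end{document}
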